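# Minimax estimation of a surrogate density in infinite-dimensional spaces by chaining small ball counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraty, Kudraszow, and Vieu (2012) estimated the surrogate density of a functional variable at a point, at a rate governed by the worst error of the small ball factorisation over the whole space. We introduce an estimator that chains counts of close pairs taken at several radii. Assuming comparability bounds on ball probabilities, we bound its error for every monotone profile describing how the factorisation error depends on location and radius. In an infinite-dimensional Hilbert space, with support and volume function unknown, the bound is minimax up to constants, for every such profile and every sample size $n\ge4$. The earlier rate is optimal when the profile does not depend on location, but otherwise it can be too slow by a power of $n$. For some laws satisfying all the earlier hypotheses, the new estimator attains the square of that rate. A data-driven version loses slightly more than a logarithmic factor.

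**Keywords:** functional data; small ball probability; surrogate density; minimax rate; U-statistics; adaptation

**AMS Subject Classifications:** 62G07; 62G20; 62C20

## 1. Introduction

Samples of curves are now routine in statistics, and a large nonparametric methodology has been built for them (Ferraty and Vieu 2006). One tool that does not carry over from the multivariate setting is the probability density (Delaigle and Hall 2010). A common substitute, used for mode estimation by Gasser, Hall, and Presnell (1998), comes from supposing that a ball of centre $x$ and small radius $h$ has probability close to $f(x)\phi(h)$. The factor $f$ is the surrogate density, and the volume function $\phi$ is unknown.

Ferraty, Kudraszow, and Vieu (2012), hereafter FKV, normalise $f$ by $Ef(\mathbf X)=1$. They estimate $f(\chi)$ by dividing a count of observations near $\chi$ by a count of close pairs, both taken at the same radius. Their Theorems 3.5 and 4.3 bound the error by
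$$O(u_n)+O_p\big((n\phi(h))^{-1/2}\big)\qquad\text{and}\qquad O(u_n)+O_p(k^{-1/2})\tag{1}$$
for a bandwidth $h$ and for $k$ nearest neighbours, respectively. Here $u_n$ is the largest factorisation error over all centres.

Later work has mostly concerned the volume function (Bongiorno, Goia, and Vieu 2018, 2020), the second of these papers giving further asymptotics for the surrogate density as a by-product. Bongiorno and Goia (2017) estimate a different surrogate, the density of finitely many principal component scores. Rates are also available for ordinary densities on a known metric measure space (Cleanthous et al. 2020) and on an unknown submanifold (Berenfeld and Hoffmann 2021). For the FKV model we know of no rate faster than (1), and of no lower bound.

The weakness of (1) is that poor behaviour far from $\chi$ is paid for at the radius needed near $\chi$. Yet $n$ observations contain about $n^2$ pairs, so the normalisation can be learned at a much smaller radius. Counts at different radii cannot be compared directly, because $\phi$ is unknown. We connect them through a chain of balls shrinking to $\chi$, in such a way that $\phi$ cancels.

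Under the comparability hypotheses of Section 3, the best chain attains the minimax rate in infinite-dimensional Hilbert space, for every monotone error profile (Theorems 4.1 and 5.1). For instance, let the factorisation error be $O(\phi(h)^\alpha)$ on a neighbourhood of $\chi$ and $O(\phi(h)^\beta)$ elsewhere, with $\beta<\alpha$. Then (1) gives $n^{-\beta/(2\beta+1)}$, whereas the minimax rate is
$$n^{-\alpha/(2\alpha+1)}+n^{-2\beta/(2\beta+1)}.$$
For the smooth curves simulated by FKV, we estimate $f(\chi)$ at rate $n^{-1/2}$, and we prove that their box kernel estimators cannot do better than $n^{-1/3}$.

Several ingredients come from other problems. Telescoping ratios are a standard way of computing normalising constants (Gelman and Meng 1998). Very close pairs are used for quadratic functionals (Bickel and Ritov 1988) and for variance functions (Shen, Gao, Witten, and Han 2020). The rate in Corollary 6.1(c) has the same form as the rate in the latter paper. Our matching of upper and lower bounds by duality is in the spirit of Donoho and Liu (1991), and the selection rule is that of Lepski (1990).

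Section 2 sets out the model. Sections 3 and 4 treat fixed and empirical radii, and Section 5 gives the lower bound. Explicit rates and examples are in Section 6, and Section 7 selects the chain from the data. The lemmas are proved in Appendix 1.

## 2. The model

Let $\mathbf X,\mathbf X_1,\dots,\mathbf X_n$ be independent with common law $\mu$ on a separable semi-metric space $(\mathcal F,d)$. Fix a point $\chi$ in the support $S$ of $\mu$. For $0<h\le\infty$, write $B(x,h)=\{y:d(x,y)<h\}$ and $\varphi_x(h)=\mu(B(x,h))$. Hypotheses stated for closed balls pass to open balls by taking left limits in $h$.

Throughout, we suppose that there are a positive non-decreasing function $\phi$ and a measurable function $f\ge0$ such that
$$\lim_{h\to0}\frac{\varphi_x(h)}{\phi(h)}=f(x)\quad\text{for }x=\chi\text{ and for }\mu\text{-almost every }x,\qquad Ef(\mathbf X)=1.\tag{2}$$
These conditions determine $f(\chi)$.

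We measure radii by the correlation integral
$$C(h)=E\varphi_{\mathbf X}(h)=P(d(\mathbf X_1,\mathbf X_2)<h),\qquad C(0)=0.$$
For $0<r\le\infty$, define the local averages
$$\Psi(r,h)=E[\varphi_{\mathbf X}(h)\mid \mathbf X\in B(\chi,r)],\qquad F(r)=E[f(\mathbf X)\mid \mathbf X\in B(\chi,r)].$$
Put also $\Psi(0,h)=\varphi_\chi(h)$ and $F(0)=f(\chi)$. Thus $F$ runs from the known value $F(\infty)=1$ to the target $F(0)$.

A *profile* is an array $\omega=(\omega_{ij})_{i\ge0,j\ge1}$ of non-negative real numbers that is non-increasing in each index. The entry $\omega_{ij}$ will bound the factorisation error of balls of mass about $2^{-j}$ centred in the neighbourhood of $\chi$ of mass about $2^{-i}$.

## 3. Chained kernel estimator

Given a profile $\omega$ and a constant $M\ge2$, we use the following hypotheses.

**(H1)** $|\Psi(r,h)/\phi(h)-F(r)|\le\omega_{ij}$ whenever $0\le r\le\infty$, $h>0$, $C(r)\le2^{-i}$ and $C(h)\le2^{-j}$.

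**(H2)** For all $x\in S$, $0\le r\le\infty$ and $h>0$,
$$\varphi_x(h)\le MC(h),\qquad \Psi(r,h)\ge C(h)/M,\qquad 1/M\le F(r)\le M.$$

**(H3)** $C(h+)\le MC(h)$ for all $h\ge0$.

Hypothesis (H1) concerns averages only. It is implied by the following uniform version.

**(H1′)** For the same $r,h,i,j$ as in (H1), $|\varphi_x(h)/\phi(h)-f(x)|\le\omega_{ij}$ for $x=\chi$ and for all $x\in S\cap B(\chi,r)$.

Let $\mathcal P(\omega,M)$ be the set of laws satisfying (2) and (H1)–(H3), and let $\mathcal P'(\omega,M)$ be the subset satisfying (H1′). The letter $K$ denotes constants depending only on $M$.

*Remark 3.1* Hypothesis (H3) holds whenever $d(\mathbf X_1,\mathbf X_2)$ has no atom. Both (H2) and (H3) hold, for some $M$, under the nearest neighbour hypotheses of FKV: uniform convergence in (2), $f$ bounded, $f(\chi)>0$, and $\phi$ continuous near zero with $\phi(0)=0$.

Indeed, the inequality $\varphi_x(h+d(x,\chi))\ge\varphi_\chi(h)$, for a small fixed $h$, then gives $f\ge f(\chi)/2$ near $\chi$. Hence $\inf F>0$. The required bounds follow from uniform convergence for small $h$, and from monotonicity for the remaining $h$.

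A *chain* $c$ consists of integers $0=i_0<i_1<\dots<i_L$ and $j_0,\dots,j_L\ge1$, where $L\ge0$. Its bias and variance terms are
$$b(c)=\sum_{l=0}^L\omega_{i_lj_l},\qquad v_n(c)=\frac{2^{i_L}+2^{j_L}}n+\frac1{n^2}\sum_{l=0}^{L-1}2^{i_{l+1}+j_l}.$$
The rate of this paper is
$$\rho_n(\omega)=\min\Big\{1,\ \inf_c\big(b(c)+\sqrt{v_n(c)}\big)\Big\}.\tag{3}$$
The infimum is attained, since only finitely many chains have $v_n(c)$ below a given bound.

Say that a radius $h$ has *order* $j$ if $2^{-j}/(4M)\le C(h)\le2^{-j}$. Take $r_0=\infty$, radii $r_l$ of order $i_l$ for $l\ge1$, and radii $h_l$ of order $j_l$ for $l\ge0$. With
$$\hat\varphi(h)=\frac1n\sum_{a=1}^n1_{B(\chi,h)}(\mathbf X_a),\qquad U(r,h)=\frac1{n(n-1)}\sum_{a\ne a'}1_{B(\chi,r)}(\mathbf X_a)\,1_{B(\mathbf X_a,h)}(\mathbf X_{a'}),$$
the chained estimator is
$$\hat f_c(\chi)=\frac{\hat\varphi(h_L)}{U(\infty,h_0)}\prod_{l=1}^L\frac{U(r_l,h_{l-1})}{U(r_l,h_l)}.\tag{4}$$
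We set it to zero if a denominator vanishes. For $L=0$, it is the FKV estimator with the box kernel.

**THEOREM 3.2** *Assume* (H1) *and* (H2), *and let $n\ge2$. For every chain $c$ and every $t\in(0,1]$ with $t\ge Kb(c)$,*
$$P\big(|\hat f_c(\chi)-f(\chi)|>t\big)\le Kv_n(c)/t^2.\tag{5}$$

*Proof of Theorem 3.2* We may suppose that $v_n(c)\le1$ and $t\ge16M^2b(c)$. Put $r_{L+1}=0$. Since $EU(r,h)=\varphi_\chi(r)\Psi(r,h)$, replacing each count in (4) by its mean gives
$$f^\circ=\prod_{l=0}^L\frac{\Psi(r_{l+1},h_l)}{\Psi(r_l,h_l)}.$$
For $r\in\{r_l,r_{l+1}\}$, (H1) and (H2) give $\Psi(r,h_l)=\phi(h_l)F(r)(1+\delta)$ with $|\delta|\le M\omega_{i_lj_l}\le1/2$. The factors $\phi(h_l)$ cancel, and the factors $F(r)$ telescope to $f(\chi)$. Therefore
$$|\log(f^\circ/f(\chi))|\le4Mb(c)\le t/(4M).$$

Write each of the $2L+2$ counts in (4) as its mean multiplied by $1+Z$. Let $T$ be the sum of the relative errors $Z$, with sign $+$ for the numerator and $-$ for the denominator. Let $Q$ be the sum of their squares. Since $|\log(1+Z)-Z|\le Z^2$ for $|Z|\le1/2$,
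$$|\log(\hat f_c(\chi)/f^\circ)|\le|T|+Q\qquad\text{when }Q\le1/4.$$
If $|T|$ and $Q$ are both at most $t/(8M)$, it follows that $|\log(\hat f_c(\chi)/f(\chi))|\le t/(2M)$. As $f(\chi)\le M$, the error is then at most $t$. Markov's inequality and Lemma 3.3 complete the proof. ∎

**LEMMA 3.3** *Under* (H2), *if $v_n(c)\le1$, then $ET^2+EQ\le Kv_n(c)$.*

The constant in this lemma does not depend on the length of the chain. This is what allows the upper and lower bounds to match.

## 4. Nearest pair estimator

The function $C$ is unknown, so we now take the radii from the data. As in the nearest neighbour method, they are order statistics of distances.

Let $n\ge4$ and $n'=\lfloor n/2\rfloor$. For $j\ge1$, let $H_j$ be the $\lceil2^{-j-1}\binom{n'}2\rceil$-th smallest pairwise distance among $\mathbf X_1,\dots,\mathbf X_{n'}$, and put $H_0=\infty$. Define $\tilde f_c(\chi)$ by computing (4) from the other $n-n'$ observations, with $r_l=H_{i_l}$ and $h_l=H_{j_l}$. This estimator requires no knowledge of $\phi$, $S$ or $M$.

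**THEOREM 4.1** *Under* (H1)–(H3), *for $n\ge4$, the conclusion of Theorem 3.2 holds for $\tilde f_c(\chi)$. In particular, if $c$ attains the infimum in* (3), *then*
$$\sup_{\mu\in\mathcal P(\omega,M)}E\min\{1,|\tilde f_c(\chi)-f(\chi)|\}\le K\rho_n(\omega).\tag{6}$$

*Proof of Theorem 4.1* By Lemma 4.2 below, the probability that some radius fails to have its prescribed order is at most
$$K\sum_{l=0}^L\Big(\frac1n+\frac{2^{i_l}+2^{j_l}}{n^2}\Big)\le Kv_n(c).$$
Here we used $L+1\le2^{i_L}$ and $\sum_l2^{i_l}\le2^{i_L+1}$. Outside this event, apply Theorem 3.2 conditionally on the first $n'$ observations, noting that $v_{n-n'}(c)\le4v_n(c)$. This proves (5) for $\tilde f_c(\chi)$. Integrating over $t\in(0,1]$ bounds the risk by $Kb(c)+2\sqrt{Kv_n(c)}$. The risk is also at most one, so (6) follows. ∎

**LEMMA 4.2** *Under* (H2) *and* (H3), *for each $j\ge1$, the radius $H_j$ has order $j$ with probability at least $1-K(1/n+2^j/n^2)$.*

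## 5. Optimality

The next result shows that (6) cannot be improved by more than a constant. It applies to all estimators, including those that use the curves themselves and not only their distances, and it holds even under (H1′).

**THEOREM 5.1** *Let $\mathcal F$ be an infinite-dimensional separable Hilbert space, and let $\chi\in\mathcal F$. For every profile $\omega$, every $M\ge2$, every $n\ge4$ and every estimator $\check f$,*
$$\sup_{\mu\in\mathcal P'(\omega,M)}P\Big(|\check f-f(\chi)|\ge\frac{\rho_n(\omega)}{4000}\Big)\ge\frac14.$$
*Hence, for the loss in* (6), *the minimax risks over $\mathcal P(\omega,M)$ and $\mathcal P'(\omega,M)$ both lie between $\rho_n(\omega)/16000$ and $K\rho_n(\omega)$.*

The proof needs three lemmas. The first reduces the problem to a finite one.

A *scheme* of depth $J\ge1$ consists of a finite set $V$ with a root $o$, positive probability weights $\pi$, and a symmetric *level* function $\ell:V^2\to\{0,\dots,J+1\}$ that equals $J+1$ exactly on the diagonal. High levels will correspond to small distances. For $s\in V$, put
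$$m_j(s)=\pi\{s':\ell(s,s')\ge j\},\qquad \bar m_j=\sum_s\pi(s)m_j(s),$$
$$g(s)=\frac{\pi(s)}{\sum_{s'}\pi(s')^2},\qquad e_j(s)=\Big|g(o)\frac{m_j(s)}{m_j(o)}-g(s)\Big|.$$
The scheme is *admissible* if, for all $s,s'\in V$ and $1\le j\le J+1$:

- $(L_1)$ $m_j(s)\le2m_j(s')$;
- $(L_2)$ $\bar m_j\ge2^{-j}$ if $j\le J$;
- $(L_3)$ $e_j(s)\le\omega_{\ell(o,s),j}$, and $e_j(s)=0$ if $\max\{j,\ell(o,s)\}\ge J$.

A *random scheme* takes finitely many values. Its *level matrix* is $(\ell(s_a,s_{a'}))_{0\le a,a'\le n}$, where $s_0=o$ and, given the scheme, $s_1,\dots,s_n$ are independent with law $\pi$.

Two random admissible schemes of one common depth form a *$\Delta$-pair* if $g(o)=1$ in the first, $g(o)\ge1+2\Delta$ in the second, and the laws of their level matrices are at total variation distance at most $1/2$.

**LEMMA 5.2** *Let $\mathcal F$ be as in Theorem 5.1. If a $\Delta$-pair exists, then every estimator satisfies $P(|\check f-f(\chi)|\ge\Delta)\ge1/4$ under some law in $\mathcal P'(\omega,2)$.*

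The second lemma turns the absence of a good chain into a perturbation that is hard to detect. The third realises that perturbation.

**LEMMA 5.3** *Let $\lambda$ and all the $\omega_{ij}$ be rational, with $0<\lambda\le\rho_n(\omega)/4$. Let $I\ge1$ be an integer with $2^I\le n\lambda^2$ and $\omega_{II}<\lambda$. Then there are an integer $J>I$ and rational numbers*
$$0=a_0\le\dots\le a_I=\lambda,\qquad \lambda=z_0=\dots=z_I\ge\dots\ge z_J=0$$
*such that, with $G_{ij}=(a_i-z_j)_+$,*
$$z_j-a_i\le\omega_{ij}\quad(j\ge1),\qquad \sum_{i=0}^I\sum_{j=0}^J2^{-i-j}G_{ij}^2\le\frac{144}{n^2}.\tag{7}$$

**LEMMA 5.4** *Under the assumptions of Lemma 5.3, a $(\lambda/400)$-pair exists.*

*Proof of Theorem 5.1* Round each non-zero $\omega_{ij}$ down to a power of two. This shrinks the class and divides $\rho_n$ by at most two. For the rounded profile, choose a rational $\lambda\in[\rho_n/5,\rho_n/4]$, and let $I\in\mathbb Z$ satisfy $2^I\le n\lambda^2<2^{I+1}$. By Lemma 5.2, it suffices to find a $(\lambda/400)$-pair. If $I\ge1$ and $\omega_{II}<\lambda$, Lemma 5.4 provides one.

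Suppose instead that $I\le0$, or that $I\ge1$ and $\omega_{II}\ge\lambda$. Take $J=\max(I,0)+1$, $|V|=2^J$, and $\ell=J-1$ off the diagonal. The first scheme has uniform weights. In the second, the root has weight $2^{-J}(1+\lambda/2)$, one other point has weight $2^{-J}(1-\lambda/2)$, and the other weights are unchanged.

In both schemes, $m_j=1$ for $j<J$ and $m_J=m_{J+1}=\pi$. This gives $(L_1)$, $(L_2)$ and the vanishing required in $(L_3)$. The remaining cases of $(L_3)$ have $1\le j\le I=\ell(o,s)$, and then
$$e_j(s)=|g(o)-g(s)|\le\lambda\le\omega_{II}\le\omega_{Ij}.$$

In the second scheme, $g(o)\ge(1+\lambda/2)/(1+\lambda^2/4)\ge1+\lambda/4$. The Kullback–Leibler divergence between the laws of $(s_1,\dots,s_n)$ is at most $n$ times the chi-square divergence of the weights, hence at most $n\lambda^22^{-J-1}\le1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (see Tsybakov 2009), we have a $(\lambda/8)$-pair. ∎

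*Remark 5.5* The least favourable laws depend on $n$. Each is carried by finitely many circles spanning a subspace whose dimension may be large, and its volume function is continuous and strictly increasing near zero. Theorem 5.1 makes no claim when the support, the volume function or a finite ambient dimension is prescribed.

## 6. Some corollaries and examples

We first evaluate (3) for three families of profiles. Multiplying a profile by a positive constant changes $\rho_n$ by at most a constant factor.

**COROLLARY 6.1** *Fix $\alpha\ge\beta>0$ and an integer $i_*\ge1$.*

(a) *If $\omega_{ij}=\omega_{0j}$ for all $i$, then $\rho_n\asymp\min\{1,\min_j(\omega_{0j}+\sqrt{2^j/n})\}$.*

(b) *If $\omega_{ij}=2^{-\beta j}$ for $i<i_*$ and $\omega_{ij}=2^{-\alpha j}$ for $i\ge i_*$, then*
$$\rho_n\asymp n^{-\alpha/(2\alpha+1)}+n^{-2\beta/(2\beta+1)}.$$

(c) *If $\omega_{ij}=\min\{2^{-\beta j},2^{-\alpha\min(i,j)}\}$, then*
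$$\rho_n\asymp n^{-\alpha/(2\alpha+1)}+n^{-2\alpha\beta/(2\alpha\beta+\alpha+\beta)}.$$

*Proof* In (a), replacing a chain by the chain with $L=0$ and order $j_L$ increases neither $b$ nor $v_n$.

For the upper bounds in (b) and (c), let $\varepsilon$ be the claimed rate. Take $L=1$, $2^{j_0}\asymp\varepsilon^{-1/\beta}$ and $2^{j_1}\asymp\varepsilon^{-1/\alpha}$, with $i_1=i_*$ in (b) and $i_1=j_1$ in (c). Then $b=O(\varepsilon)$ and $v_n=O(\varepsilon^2)$.

Conversely, let a chain satisfy $b+\sqrt{v_n}\le\varepsilon<1$. In both cases $\omega_{i_Lj_L}\ge2^{-\alpha j_L}$, so
$$\varepsilon^2\ge\varepsilon^{-1/\alpha}/n.\tag{8}$$
In (b), we also have $2^{-\beta j_0}\le\varepsilon$, whence $\varepsilon^2\ge\varepsilon^{-1/\beta}/n^2$.

In (c), let $l$ be the last index with $2^{-\alpha i_l}>\varepsilon$. Since $\omega_{i_lj_l}\le\varepsilon$, we have $2^{-\beta j_l}\le\varepsilon$. If $l<L$, then
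$$\varepsilon^2\ge2^{i_{l+1}+j_l}/n^2\ge\varepsilon^{-1/\alpha-1/\beta}/n^2.$$
If $l=L$, then $\varepsilon^2\ge\varepsilon^{-1/\beta}/n$, and multiplication by (8) gives the same conclusion. Solving these inequalities for $\varepsilon$ gives the lower bounds. ∎

Part (a) says that (1) is optimal when only a global error bound is available. Part (b) assumes regularity $\alpha$ on a neighbourhood of $\chi$, and part (c) assumes it at the point $\chi$ only. To obtain the local rate $n^{-\alpha/(2\alpha+1)}$ from (1), one needs $\beta=\alpha$. The exact requirement is $\beta\ge\alpha/(2\alpha+2)$ in (b), and $\beta\ge\alpha/(2\alpha+1)$ in (c).

The next result shows that the loss in (1) belongs to the estimators, and not only to their analysis.

**PROPOSITION 6.2** *Assume* (H2). *Suppose that $C$ and $\varphi_\chi$ are continuous and tend to zero at zero, and that, for some $a,\beta>0$ and all small $h$,*
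$$f(\chi)C(h)/\varphi_\chi(h)\le1-a\varphi_\chi(h)^\beta.\tag{9}$$
*Let $\check f$ be either FKV estimator with the box kernel: the one with a bandwidth $h\to0$ such that $n\phi(h)\to\infty$, or the one with $k\to\infty$ neighbours such that $k/n\to0$. Then, for some $a'>0$,*
$$\liminf_{n\to\infty}P\big(\check f-f(\chi)\ge a'n^{-\beta/(2\beta+1)}\big)>0.$$

*Proof* For the bandwidth estimator, put $k=n\varphi_\chi(h)$. For the nearest neighbour estimator, choose $h$ with $\varphi_\chi(h)(1+k^{-1/2})=k/n$. By the binomial central limit theorem, the event
$$\{\hat\varphi(h)\ge\varphi_\chi(h)(1+k^{-1/2})\}$$
has a positive limiting probability. In the second case, this event forces the $k$-th neighbour of $\chi$ to lie in $B(\chi,h)$. So in both cases it implies
$$\check f\ge\varphi_\chi(h)(1+k^{-1/2})/U(\infty,h).$$
By (A2) in Appendix 1, $U(\infty,h)/C(h)=1+O_p(n^{-1/2})=1+o_p(k^{-1/2})$. On the same event, (9) therefore yields
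$$\check f/f(\chi)\ge(1+k^{-1/2})\big(1+a(k/(2n))^\beta\big)\big(1+o_p(k^{-1/2})\big).$$
Finally, $k^{-1/2}+(k/n)^\beta\ge n^{-\beta/(2\beta+1)}$ for every $k>0$. ∎

Both examples below satisfy (H1) with a profile of the form
$$\omega_{ij}=A2^{-\beta j}\,1\{\min(i,j)<i_*\}.\tag{10}$$
For such a profile, take $L=1$, $i_1=j_1=i_*$ and $2^{j_0}\asymp n^{2/(2\beta+1)}$. Theorem 4.1 then gives the error $O_p(n^{-1/2}+n^{-2\beta/(2\beta+1)})$.

*Example 6.3 (smooth curves)* As in Section 6.1 of FKV, let $\mathbf X=\xi\sin(\cdot)$ with $\xi$ standard exponential, and let $\chi=\xi_0\sin(\cdot)$ with $\xi_0>0$. Scale the $L^2[0,\pi]$ norm so that $\|\sin\|=1$. Then
$$\phi(h)=\sinh h,\qquad f(\xi\sin)=2e^{-\xi}\quad(\xi>0),\qquad C(h)=1-e^{-h}.$$
The factorisation is exact for $\xi\ge h$, and its error is at most $2$ otherwise. The averaged error in (H1) is thus zero for $r+h\le\xi_0$, and $O(h)$ uniformly in $r$. This gives (10) with $\beta=1$. Hypothesis (H2) follows from $\inf F>0$ and $f(x)C(h)/2\le\varphi_x(h)\le\min(1,2h)$, and (H3) follows from continuity.

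For small $h$, the left side of (9) equals $2/(1+e^h)$, so (9) holds with $\beta=1$. The chained estimator of $f(\chi)$ therefore has rate $n^{-1/2}$, while the estimators of Proposition 6.2 cannot improve on $n^{-1/3}$.

*Example 6.4 (two circles)* Let $\mathcal F$ consist of two circles of length two, each carrying uniform mass $1/2$. Points on different circles are at distance one. Put $\eta(h)=h+h^{1+\beta}$ with $\beta>0$. On the first circle, which contains $\chi$, the distance is $\eta^{-1}$ of the arc distance. On the second, it is the arc distance itself. This is a metric because $\eta^{-1}$ is concave.

For small $h$, the ball probabilities on the two circles are $\eta(h)/2$ and $h/2$. Hence all the hypotheses of FKV on the law hold, with $f\equiv1$ and $\phi=\eta/2$. The profile has the form (10), and (9) holds because
$$C(h)/\varphi_\chi(h)=1-h^\beta/(2+2h^\beta).$$
The estimators of Proposition 6.2 are thus limited to $n^{-\beta/(2\beta+1)}$. For $\beta\le1/2$, the chained estimator attains the square of this rate.

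## 7. Choosing the chain

The best chain depends on $\omega$. If a logarithmic loss is accepted, one integer parameter is enough, and it can be selected automatically.

Let $\nu=\lceil\log_2n\rceil$ and $\sigma_q=\sqrt{2^q/n}$. For $1\le q\le\nu$, let $c_q$ be the chain with
$$L=q,\qquad i_l=l,\qquad j_l=\nu+q-l\quad(l<q),\qquad j_q=q.$$
Write $\tilde f_q=\tilde f_{c_q}(\chi)$. Given $\kappa\ge1$, put $\mathcal Q=\{q\ge1:\kappa\sigma_q\le1\}$ and
$$\hat q=\min\{q\in\mathcal Q:\ |\tilde f_q-\tilde f_{q'}|\le2\kappa\sigma_{q'}\text{ for all }q'\in\mathcal Q\text{ with }q'>q\}.$$
Set $\hat q=1$ if $\mathcal Q$ is empty.

**THEOREM 7.1** *Let $n\ge4$. For every $M\ge2$ and every profile with $\kappa\rho_n(\omega)\le1/2$,*
$$\sup_{\mu\in\mathcal P(\omega,M)}P\big(|\tilde f_{\hat q}-f(\chi)|>5\kappa\rho_n(\omega)\big)\le K(\log n/\kappa)^2.$$

Any choice with $\kappa/\log n\to\infty$ makes the right side tend to zero, and requires no knowledge of $\omega$ or $M$.

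*Proof of Theorem 7.1* Write $\rho=\rho_n(\omega)$, and let $(i_l,j_l)_{l\le L}$ now denote an optimal chain. Let $q_*$ be the least $q\ge1$ with $\sigma_q\ge\rho$. Since $\rho^2\ge3/n$, we have $\sigma_{q_*}\le\sqrt2\rho$, so $q_*\in\mathcal Q$.

Fix $q\in\mathcal Q$ with $q\ge q_*$. The variance term of the optimal chain is at most $2^q/n$. Therefore
$$i_L\le q,\qquad j_L\le q,\qquad i_{l+1}+j_l\le\nu+q\quad(l<L).$$
For $0\le i\le q$, take the last $l$ with $i_l\le i$. If $l<L$, then $i<q$ and $j_l\le\nu+q-i$. If $l=L$, then $j_l\le q$. In both cases, the term of $b(c_q)$ with index $i$ is at most $\omega_{i_lj_l}\le\rho$. Hence
$$b(c_q)\le(\nu+1)\sigma_q.$$
Directly from the definition, we also have $v_n(c_q)\le(2+4q)\sigma_q^2\le6\nu\sigma_q^2$.

We may assume that $\kappa\ge K(\nu+1)$, since otherwise the claim is trivial after enlarging its constant. Apply Theorem 4.1 with $t=\kappa\sigma_q$ and take a union bound. With probability at least $1-K\nu^2/\kappa^2$, we have $|\tilde f_q-f(\chi)|\le\kappa\sigma_q$ for all $q\in\mathcal Q$ with $q\ge q_*$. On this event $\hat q\le q_*$, and so
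$$|\tilde f_{\hat q}-f(\chi)|\le3\kappa\sigma_{q_*}\le5\kappa\rho.\qquad∎$$

## 8. Conclusions

Under (H1)–(H3), the difficulty of estimating a normalised surrogate density in infinite-dimensional Hilbert space is given, up to constants, by the optimisation over chains in (3). A single radius is enough when the error profile does not depend on location. Otherwise, several radii can gain a power of $n$, and irregularity at a fixed distance from $\chi$ need only be paid for at the scale of close pairs.

The results concern a fixed point and require model (2), including its normalisation. We have not determined how much of the logarithmic factor in Theorem 7.1 is necessary.

## References

Berenfeld, C., and Hoffmann, M. (2021), 'Density Estimation on an Unknown Submanifold', *Electronic Journal of Statistics*, 15; arXiv:1910.08477.

Bickel, P.J., and Ritov, Y. (1988), 'Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates', *Sankhyā A*, 50, 381–393.

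Bongiorno, E.G., and Goia, A. (2017), 'Some Insights About the Small Ball Probability Factorization for Hilbert Random Elements', *Statistica Sinica*, 27, 1949–1965.

Bongiorno, E.G., Goia, A., and Vieu, P. (2018), 'Evaluating the Complexity of Some Families of Functional Data', *SORT*, 42(1).

Bongiorno, E.G., Goia, A., and Vieu, P. (2020), 'Estimating the Complexity Index of Functional Data: Some Asymptotics', *Statistics & Probability Letters*, 161, 108731.

Cleanthous, G., Georgiadis, A., Kerkyacharian, G., Petrushev, P., and Picard, D. (2020), 'Kernel and Wavelet Density Estimators on Manifolds and More General Metric Spaces', *Bernoulli*, 26; arXiv:1805.04682.

Delaigle, A., and Hall, P. (2010), 'Defining Probability Density for a Distribution of Random Functions', *The Annals of Statistics*, 38, 1171–1193.

Donoho, D.L., and Liu, R.C. (1991), 'Geometrizing Rates of Convergence, II', *The Annals of Statistics*, 19, 633–667.

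Ferraty, F., Kudraszow, N., and Vieu, P. (2012), 'Nonparametric Estimation of a Surrogate Density Function in Infinite-Dimensional Spaces', *Journal of Nonparametric Statistics*, 24, 447–464.

Ferraty, F., and Vieu, P. (2006), *Nonparametric Functional Data Analysis: Theory and Practice*, Springer.

Gasser, T., Hall, P., and Presnell, B. (1998), 'Nonparametric Estimation of the Mode of a Distribution of Random Curves', *Journal of the Royal Statistical Society, Series B*, 60, 681–691.

Gelman, A., and Meng, X.-L. (1998), 'Simulating Normalizing Constants: From Importance Sampling to Bridge Sampling to Path Sampling', *Statistical Science*, 13, 163–185.

Lee, A.J. (1990), *U-Statistics: Theory and Practice*, Marcel Dekker.

Lepski, O.V. (1990), 'On a Problem of Adaptive Estimation in Gaussian White Noise', *Theory of Probability and Its Applications*, 35, 454–466.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020), 'Optimal Estimation of Variance in Nonparametric Regression with Random Design', *The Annals of Statistics*, 48; arXiv:1902.10822.

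Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer.

## Appendix 1. Proofs of technical lemmas

### A.1. Proof of Lemma 3.3

For $\psi\in L^2(\mu\otimes\mu)$, let $U_\psi$ be the average of $\psi(\mathbf X_a,\mathbf X_{a'})$ over $a\ne a'$, and put $\psi^*(x)=E\psi(x,\mathbf X)+E\psi(\mathbf X,x)$. The variance formula for U-statistics (Lee 1990, sec. 1.3), applied to the symmetrised kernel $\psi^{\rm s}$, gives
$$\operatorname{Var}U_\psi=\frac{(n-2)\operatorname{Var}\psi^*+2\operatorname{Var}\psi^{\rm s}}{n(n-1)}\le\frac{\|\psi^*\|_2^2}n+\frac{4\|\psi\|_2^2}{n^2}.\tag{A1}$$

The statistic $U(r,h)/EU(r,h)$ has kernel
$$\psi_{r,h}(x,y)=\frac{1_{B(\chi,r)}(x)\,1_{B(x,h)}(y)}{\varphi_\chi(r)\Psi(r,h)}.$$
By (H2), each of the two terms of $\psi_{r,h}^*$ is at most $M^2/\varphi_\chi(r)$ on $S$. Each is non-negative with mean one, so $\|\psi^*_{r,h}\|_2^2\le4M^2/\varphi_\chi(r)$. Also $\|\psi_{r,h}\|_2^2=1/(\varphi_\chi(r)\Psi(r,h))$, and $\varphi_\chi(r)=\Psi(0,r)\ge C(r)/M$. Thus
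$$\operatorname{Var}\frac{U(r,h)}{EU(r,h)}\le\frac K{nC(r)}+\frac K{n^2C(r)C(h)}.\tag{A2}$$

Consider either the pair counts in the numerator of (4) or those in the denominator. Let $\psi_l$ be the normalised kernel of the count that uses $r_l$, and let $h'_l$ be its second radius, of order $q_l$. So $q_l=j_{l-1}$ in the numerator and $q_l=j_l$ in the denominator. In both cases,
$$n^{-2}\sum_l2^{i_l+q_l}\le2v_n(c),\tag{A3}$$
because $2^{i_L+j_L}/n^2\le v_n(c)^2\le v_n(c)$.

The $i_l$ are distinct integers, so
$$\Big\|\sum_l\psi_l^*\Big\|_2\le K\sum_l2^{i_l/2}\le K2^{i_L/2}.$$
For $l\le l'$, the set where $\psi_l\psi_{l'}\ne0$ has measure at most $\varphi_\chi(r_{l'})M\min\{C(h'_l),C(h'_{l'})\}$. Consequently,
$$\langle\psi_l,\psi_{l'}\rangle\le\frac{M^3}{\varphi_\chi(r_l)\sqrt{C(h'_l)C(h'_{l'})}}\le K\,2^{(i_l+q_l)/2}\,2^{(i_{l'}+q_{l'})/2}\,2^{-(l'-l)/2}.$$
Summing, and using $2xy\le x^2+y^2$, we get $\|\sum_l\psi_l\|_2^2\le K\sum_l2^{i_l+q_l}$.

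By (A1) and (A3), the sum of the relative errors in either family has variance at most $Kv_n(c)$. By (A2) and (A3), the sum of their variances obeys the same bound. The remaining count $\hat\varphi(h_L)$ has relative variance at most $1/(n\varphi_\chi(h_L))\le K2^{j_L}/n$. All relative errors are centred, so the lemma follows. ∎

### A.2. Proof of Lemma 4.2

Put $t=2^{-j}$, $h^-=\sup\{h:C(h)\le t/4\}$ and $h^+=\sup\{h:C(h)\le t\}$. Both radii are finite, and they are positive because (H3) gives $C(0+)=0$. Left continuity of $C$ and (H3) yield
$$t/(4M)\le C(h^-)\le t/4,\qquad C(h^+)\le t\le C(h^++).$$
It is therefore enough to show that $h^-\le H_j\le h^+$ with the stated probability.

Let $\hat C(h)$ be the proportion of pairwise distances below $h$ among the first $n'$ observations. If $H_j<h^-$, then $\hat C(h^-)\ge t/2$, which is at least twice its mean. If $H_j>h^+$, then $\hat C(h^++)<t/2$, which is at most half its mean. By (A2) with $r=\infty$, and a right limit in the second case, both statistics have relative variance at most $K(1/n+1/(n^2t))$. Chebyshev's inequality concludes the proof. ∎

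### A.3. Proof of Lemma 5.2

*Embedding.* Let $D$ bound the cardinalities of all the schemes involved, and put $\delta=1/(2JD)$. For a given scheme, the matrix with unit diagonal and off-diagonal entries $\delta\ell(s,s')$ is strictly diagonally dominant. It is therefore the Gram matrix of unit vectors $y_s\in\mathbb R^D$.

Identify $\mathbb R^D$ with a fixed subspace of $\mathcal F$. In a plane orthogonal to it, fix a circle of diameter $\sqrt\delta$ passing through the origin. For an orthogonal map $R$ of $\mathbb R^D$, let $\mu$ be the law of
$$\chi+R(y_s-y_o)+\zeta,$$
where $s\sim\pi$, and $\zeta$ is independent of $s$ and uniform on the circle. We say that such a point lies over $s$. The point $\chi$ belongs to the support and lies over $o$.

*Membership in the class.* The squared distance between points over $s$ and $s'$ is $\|\zeta-\zeta'\|^2$ if $s=s'$, and
$$2-2\delta\ell(s,s')+\|\zeta-\zeta'\|^2$$
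otherwise. Since $\|\zeta-\zeta'\|^2\le\delta$, different levels give disjoint ranges of distances, with higher levels giving smaller distances. The function $C$ is continuous, including at zero, so (H3) holds.

For $h>0$, let $j(h)$ be the lowest level that occurs among pairs of support points at distance less than $h$. By the symmetry of the circle, there is $\tau\in(0,1]$, depending only on $h$, such that for every $x$ over $s$,
$$\varphi_x(h)=\tau m_{j(h)}(s)+(1-\tau)m_{j(h)+1}(s),\qquad m_{J+2}:=0.\tag{A4}$$
As the level $j(h)$ does occur, $C(h)>\bar m_{j(h)+1}$. Hence $(L_2)$ implies
$$C(h)\le2^{-j}\ \Longrightarrow\ j(h)\ge\min(j,J).\tag{A5}$$

Set $\phi=\varphi_\chi/g(o)$, and $f(x)=g(s)$ for $x$ over $s$. Then $Ef(\mathbf X)=1$. The factorisation is exact when $j(h)=J+1$, which is the case for small $h$, so (2) holds.

When $j(h)\le J$, (A4) shows that $\varphi_x(h)/\varphi_\chi(h)$ is a convex combination of the ratios $m_j(s)/m_j(o)$ at $j=j(h)$ and $j=j(h)+1$. Thus
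$$|\varphi_x(h)/\phi(h)-f(x)|\le\max\{e_{j(h)}(s),e_{j(h)+1}(s)\}.$$
Now let $x\in S\cap B(\chi,r)$, with $C(r)\le2^{-i}$ and $C(h)\le2^{-j}$. By (A5), $\ell(o,s)\ge\min(i,J)$ and $j(h)\ge\min(j,J)$. If $\ell(o,s)$ or $j(h)$ is at least $J$, the error vanishes by $(L_3)$. Otherwise $\ell(o,s)\ge i$ and $j(h)\ge j$, so the error is at most $\omega_{ij}$ by $(L_3)$ and monotonicity. The error at $\chi$ is always zero. This proves (H1′).

Finally, $(L_1)$ and (A4) give $C(h)/2\le\varphi_x(h)\le2C(h)$ and $1/2\le f\le2$ on the support. This proves (H2) with $M=2$.

*Testing.* Draw the scheme at random, draw $R$ independently from the Haar measure, and sample $n$ points from the resulting law. Given the scheme and $s_1,\dots,s_n$, the law of $(R(y_{s_a}-y_o))_{a\le n}$ depends only on the Gram matrix of these vectors. That Gram matrix is a fixed function of the level matrix.

The sample is therefore obtained from the level matrix by the same Markov kernel for both random schemes. So the two mixture laws $P_0$ and $P_1$ of the sample are at total variation distance at most $1/2$, and
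$$P_0(\check f\ge1+\Delta)+P_1(\check f<1+\Delta)\ge1/2.$$
On each of these events the error is at least $\Delta$. One of the two terms is at least $1/4$, and the same is then true for some component of the corresponding mixture. ∎

### A.4. Proof of Lemma 5.3

*A shortest path problem.* For $0\le i\le I$, put $\gamma_{ij}=2^{i+j}/(n^2\lambda)$ if $j>I$, and $\gamma_{ij}=0$ if $j\le I$. Define $D_0=0$ and
$$D_{i'}=\min_{0\le i<i',\ j\ge1}\,(D_i+\omega_{ij}+\gamma_{i'j}),\qquad1\le i'\le I.$$
The minima are attained and rational. The sequence $(D_i)$ is non-decreasing, because $\gamma_{ij}$ is non-negative and non-decreasing in $i$.

We claim that $D_I\ge\lambda$. Otherwise there is a path $0=i_0<\dots<i_L=I$, with orders $j_0,\dots,j_{L-1}$, whose total cost is below $\lambda$. Adding $j_L=I$ gives a chain $c$ with $b(c)<2\lambda$. Separating the steps with $j_l>I$ from the others, we obtain
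$$v_n(c)\le\frac{2^{I+1}}n+\lambda^2+\frac{2^{2I+1}}{n^2}\le3\lambda^2+2\lambda^4\le4\lambda^2.$$
Then $b(c)+\sqrt{v_n(c)}<4\lambda\le\rho_n(\omega)$, which contradicts (3).

*The two sequences.* Put $a_i=\min(D_i,\lambda)$. For all $0\le i,i'\le I$ and $j\ge1$,
$$a_{i'}\le a_i+\omega_{ij}+\gamma_{i'j}.\tag{A6}$$
This follows from the recursion if $i<i'$, and from monotonicity otherwise. Choose $J>I$ with $2^J\ge n^2\lambda^2$. Set $z_0=\lambda$, $z_J=0$ and
$$z_j=\min\Big\{\lambda,\ \min_{0\le i\le I}(a_i+\omega_{ij})\Big\},\qquad1\le j<J.$$
This sequence is non-increasing and satisfies the first part of (7). Taking $i'=I$ in (A6) shows that $z_j=\lambda$ for $j\le I$. Moreover $G_{ij}\le\gamma_{ij}$, by (A6) for $j<J$ and by the choice of $J$ for $j=J$.

*The quadratic bound.* For $1\le i\le I$ and $1\le j\le J$, let $\theta_{ij}$ be the length of $[a_{i-1},a_i]\cap[z_j,z_{j-1}]$. Then
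$$G_{ij}=\sum_{i'\le i,\ j'\le j}\theta_{i'j'},\qquad\sum_{i,j}\theta_{ij}=\lambda,\qquad\theta_{ij}\le G_{ij}\le\frac{2^{i+j}}{n^2\lambda}.$$
On its index range, the array $2^{-(i+j)/2}G_{ij}$ is thus the convolution of $2^{-(i+j)/2}\theta_{ij}$ with $(2^{-(i+j)/2})_{i,j\ge0}$. The latter array has sum $(1-2^{-1/2})^{-2}<12$. Young's inequality gives
$$\sum_{i,j}2^{-i-j}G_{ij}^2\le144\sum_{i,j}2^{-i-j}\theta_{ij}^2\le\frac{144}{n^2\lambda}\sum_{i,j}\theta_{ij}=\frac{144}{n^2}.\qquad∎$$

### A.5. Proof of Lemma 5.4

We use the sequences of Lemma 5.3. The first random scheme corresponds to $\epsilon=0$ and the second to $\epsilon=1/50$.

*Construction.* For $0\le i\le I$ and $0\le j\le J$, put
$$i^+=\min(i+1,I),\qquad p_i=2^{-i^+},\qquad w_i=1+\epsilon a_i,\qquad m_{ij}=2^{-j}\,\frac{1+\epsilon\max(a_i,z_j)}{1+\epsilon z_j}.$$
Then $\sum_ip_i=1$ and
$$0\le m_{ij}-2^{-j}\le\epsilon2^{-j}G_{ij}.\tag{A7}$$
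In particular, $m_{ij}$ is decreasing in $j$, it equals $2^{-j}$ for $j\le I$, and $m_{i,i^+}=p_i$.

All these numbers are rational, so there are arbitrarily large integers $N$ for which every $Nm_{ij}/w_i$ is an even integer. For such an $N$, let $V$ be the disjoint union of blocks $V_0,\dots,V_I$, where $V_i$ has $Np_i/w_i$ points, each of weight $w_i/N$. The block $V_i$ then has mass $p_i$. Place the root in $V_I$. Give the level $\min(i,i')$ to every pair in $V_i\times V_{i'}$ with $i\ne i'$.

Since $|V_i|$ is even, the edges of the complete graph on $V_i$ split into $|V_i|-1$ perfect matchings, as in a round-robin tournament. Assign levels in $\{i^+,\dots,J\}$ to these matchings so that, for each $j$ in this range, exactly $Nm_{ij}/w_i-1$ of them have level at least $j$. Choose the assignment uniformly at random, independently for different blocks. Each edge receives the level of its matching.

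*Admissibility.* Let $s\in V_i$. For $j\le i$, the points at level at least $j$ from $s$ form $V_j\cup\dots\cup V_I$, which has mass $2^{-j}$. For $i<j\le J$, they are $Nm_{ij}/w_i$ points of $V_i$, counting $s$ itself. Thus, for every assignment,
$$m_j(s)=m_{ij}\quad(j\le J),\qquad m_{J+1}(s)=w_i/N.$$
Together with (A7) and $1\le w_i\le2$, this gives $(L_1)$ and $(L_2)$.

Put $W=\sum_ip_iw_i\in[1,2]$. Then $g(s)=w_i/W$ and $e_{J+1}(s)=0$. Since $z_j\le a_I$, for $1\le j\le J$ we have
$$e_j(s)=\frac{1+\epsilon\max(a_i,z_j)-w_i}W=\frac{\epsilon(z_j-a_i)_+}W\le\omega_{ij}.$$
This vanishes if $i=I$ or $j=J$. For $i<I$ we have $\ell(o,s)=i$, so $(L_3)$ holds.

For $\epsilon=0$, we have $g(o)=1$. For $\epsilon=1/50$, using $p_0=1/2$,
$$g(o)-1=\frac{\epsilon\sum_ip_i(\lambda-a_i)}W\ge\frac{\epsilon\lambda}4=\frac\lambda{200}.$$

*Level matrices.* The block labels of $s_1,\dots,s_n$ are independent with law $(p_i)$, for both values of $\epsilon$. Condition on these labels, and let $N\to\infty$ with $n$ fixed.

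With probability tending to one, $s_0,\dots,s_n$ are distinct, and the edges that they span within blocks lie in distinct matchings. Indeed, adjacent edges never share a matching. For two disjoint edges, fixing three endpoints leaves at most one value of the fourth, chosen different from $s_0$, that puts them in the same matching.

On this event, the levels within each block are sampled without replacement from a population whose size tends to infinity. Their joint law therefore converges to that of independent levels, with law $P_i^\epsilon$ in block $i$ given by
$$P_i^\epsilon\{j,\dots,J\}=m_{ij}/p_i,\qquad i^+\le j\le J.$$
The convergence is in total variation, because the set of possible matrices is finite and does not depend on $N$.

It remains to compare the two limits. Fix $i$ and take $\epsilon=1/50$. Write $\delta_j=m_{ij}-2^{-j}\ge0$ for $j\le J$, and $\delta_{J+1}=0$. For $i^+\le j\le J$,
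$$P_i^\epsilon\{j\}-P_i^0\{j\}=(\delta_j-\delta_{j+1})/p_i,\qquad P_i^0\{j\}\ge2^{-j-1}/p_i.$$
Bounding the Kullback–Leibler divergence by the chi-square divergence and using (A7), we obtain
$$\mathrm{KL}(P_i^\epsilon,P_i^0)\le\frac1{p_i}\sum_{j=i^+}^J2^{j+1}(\delta_j^2+\delta_{j+1}^2)\le\frac{3\epsilon^2}{p_i}\sum_j2^{-j}G_{ij}^2.$$

The expected number of pairs among $s_0,\dots,s_n$ within block $i$ is $\binom n2p_i^2+np_I1\{i=I\}$. This is at most $2n^2p_i^2$, since $np_I\ge\lambda^{-2}\ge1$. Levels between different blocks are determined by the labels. By (7) and $p_i\le2^{-i}$, the divergence between the limiting joint laws of labels and levels is at most
$$6\epsilon^2n^2\sum_{i,j}2^{-i-j}G_{ij}^2\le864\epsilon^2<0.35.$$
Pinsker's inequality bounds their total variation distance by $0.42$. For $N$ large enough, the laws of the two level matrices are therefore within $1/2$ of each other, and the schemes form a $(\lambda/400)$-pair. ∎
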